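# An Interior-Point Method with Component-Wise Decrease and $O(n^{3/4}L)$ Complexity for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear complementarity problems, primal-dual interior-point algorithms, component-wise convergence, polynomiality, lower bounds.

**Abstract**

Ji, Potra, Tapia and Zhang proved component-wise superlinear convergence of the products $x^iy^i$ for a primal-dual algorithm whose global analysis controls only their sum. We ask what it costs to make every product decrease at every iteration. For monotone problems and a central starting point, a suitable choice of the centering parameter and step-length does this and reduces the gap by $2^{-L}$ in $O(n^{3/4}L)$ iterations. The convergence is Q-quadratic if a strictly complementary solution exists. The exponent $3/4$ is optimal, even for linear programming, among choices that keep the step-lengths and the ratios between products bounded.

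## 1 Introduction

The basic primal-dual interior-point algorithm has two free parameters, a centering parameter and a step-length. Kojima, Mizuno and Yoshise [5] and Monteiro and Adler [10] chose them so that $O(\sqrt n L)$ iterations reduce the gap $x^Ty$ by the factor $2^{-L}$. Ji, Potra, Tapia and Zhang [4] gave a choice for monotone linear complementarity problems with two properties. The gap falls by a factor $1-\Omega(1/n)$ at every iteration. If the iterates converge to a strictly complementary solution, then *each product* $x^iy^i$ tends to zero Q-superlinearly. Ye and Anstreicher [16] combined the $O(\sqrt nL)$ bound with quadratic convergence, assuming that such a solution exists. The recent analysis of Ma, Végh and Vladu [6] covers a larger class of problems and retains the order $\sqrt n$ for monotone ones.

The local theorem of [4] is component-wise, and the global one is not. This suggests a question: *how fast can the algorithm be if every product must decrease at every iteration?* The products form the nonzero part of the residual. We are therefore asking that the residual decrease in all monotone norms at once, so that a tolerance on a product, once met, is never violated again.

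We consider the problem

$$Mx+Ny=h,\qquad xy=0,\qquad (x,y)\ge0, \tag{1.1}$$

where $M,N\in\mathbf R^{n\times n}$ and operations on vectors are component-wise. We assume that a strictly feasible pair is given and that the problem is monotone:

$$Mu+Nv=0\ \Longrightarrow\ u^Tv\ge0. \tag{1.2}$$

This covers linear programming, convex quadratic programming and positive semi-definite linear complementarity problems [4].

Subscripts denote iterations and superscripts denote components. When $k$ is omitted, a subscript $+$ marks the next iterate. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $L\ge1$. We write

$$f_k=x_ky_k,\qquad \mu_k=x_k^Ty_k/n,\qquad R_k=f_k^{\max}/f_k^{\min},$$

where $f^{\max}$ and $f^{\min}$ are the extreme components of $f$. The two-sided centrality conditions of [4] keep $R_k$ bounded.

We answer a more general question, in which the products may grow by a tolerance $\eta\in[0,1]$:

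$$f_{k+1}\le(1+\eta)f_k\quad\text{for all }k. \tag{1.3}$$

Put

$$\Phi(n,\eta)=\min\{n^{3/4},\ n^{1/2}\eta^{-1/3}\},\qquad \Phi(n,0)=n^{3/4}.$$

Our results are as follows.

1. There is a parameter rule that satisfies (1.3) and needs $O(n(R_0-1)+\Phi(n,\eta)L)$ iterations. For $\eta=0$ every product decreases at every iteration. After an initial phase, which is absent for a central start, the factor is at most $1-n^{-3/4}/24$.

2. If a strictly complementary solution exists, the iterates converge and every product tends to zero Q-quadratically.

3. For $4\le L\le c\sqrt n$, with a suitable constant $c>0$, there is a linear program with a central start on which every run that satisfies (1.3), and has bounded step-lengths and bounded $R_k$, needs $\Omega(\Phi(n,\eta)L)$ iterations.

Within this class, component-wise decrease thus costs a factor of exactly order $n^{1/4}$. Moreover, every $O(\sqrt nL)$ rule in the class, including those of [5, 9, 10, 16], must sometimes increase a product by a fixed factor.

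We have not found this question in the literature. Mizuno, Todd and Tunçel [8] studied a different monotonicity, that of the primal and dual objective values. Some known rules do decrease all products, by Lemma 2.2 below. These include the $O(nL^2)$ affine scaling method of Monteiro, Adler and Resende [11] and the $O(nL)$ method of [4] with a small enough centering parameter. We know of no earlier bound below $O(nL)$ for such a rule.

The closest lower bounds are those of Todd and Ye [14], of order $n^{1/3}$, and of Deza, Nematollahi and Terlaky [3], of order $\sqrt n$ up to logarithms. Neither these nor the bounds of Allamigeon, Benchimol, Gaubert and Joswig [1] exceed order $\sqrt n$ per halving of the gap. Our example borrows the use of a many-sided polygon from Powell [13], and the use of repeated constraints from [3]. It passes $\sqrt n$ by exploiting the Newton equations as well as the shape of the central path.

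Section 2 states the basic algorithm and Section 3 gives the parameter rule. Sections 4, 5 and 6 prove the three results in turn. Section 7 discusses their scope.

## 2 Algorithm

The following is Algorithm 1 of [4]. We admit $\sigma_k=0$ and $\sigma_k=1$ so that the lower bounds also cover predictor-corrector methods.

**Algorithm 1** *Given a strictly feasible pair $(x_0,y_0)$. For $k=0,1,2,\ldots$, do*

**Step 1** *Choose $\sigma_k\in[0,1]$ and solve*

$$M\Delta x_k+N\Delta y_k=0,\qquad y_k\Delta x_k+x_k\Delta y_k=\sigma_k\mu_ke-f_k. \tag{2.1}$$

**Step 2** *Choose $\alpha_k>0$ so that $(x_{k+1},y_{k+1})=(x_k,y_k)+\alpha_k(\Delta x_k,\Delta y_k)$ is positive.*

We call $\sigma_k\mu_k$ the *target*. The direction is an affine function of the target, and for target zero it is the Newton step $(\Delta x_k^N,\Delta y_k^N)$. From (2.1),

$$f_+=(1-\alpha)f+\alpha\sigma\mu e+\alpha^2\Delta x\Delta y, \tag{2.2}$$

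$$x_+y+xy_+=(2-\alpha)f+\alpha\sigma\mu e. \tag{2.3}$$

For a positive pair $(x,y)$ and $r\in\mathbf R^n$, put $|r|_f=\|r/\sqrt f\|$. The following estimates are of a standard kind.

**Lemma 2.1** *The system $Mu+Nv=0$, $yu+xv=r$ has a unique solution, and*

(i) $\|u/x\|_\infty$ *and* $\|v/y\|_\infty$ *are at most* $|r|_f/\sqrt{f^{\min}}$;

(ii) $\|uv\|\le\frac12|r|_f^2$;

(iii) *if $(u',v')$ is the solution for $r'$, then*

$$\|u'v'-uv\|_\infty\le|r|_f\,|r'-r|_f+\tfrac12|r'-r|_f^2 .$$

**Proof:** Let $\bar u=u\sqrt{y/x}$ and $\bar v=v\sqrt{x/y}$. Then $\bar u+\bar v=r/\sqrt f$ and $\bar u^T\bar v\ge0$, so

$$\|\bar u\|^2+\|\bar v\|^2\le|r|_f^2 .$$

This gives nonsingularity, (i) and (ii). For (iii), write

$$u'v'-uv=\bar u(\bar v'-\bar v)+\bar v(\bar u'-\bar u)+(\bar u'-\bar u)(\bar v'-\bar v).$$

Apply the Cauchy–Schwarz inequality to the first two terms and (ii) to the third. □

**Lemma 2.2** *If $t=\alpha(1-\sigma\mu/f^i)$ lies in $[0,1]$, then $f_+^i\le(1-\frac34t)f^i$.*

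**Proof:** By (2.3), $x_+^i/x^i+y_+^i/y^i=2-t$. Hence $f_+^i/f^i\le(1-t/2)^2\le1-\frac34t$. □

## 3 Choices of Parameters

Lemma 2.2 guarantees decrease when the target lies below every product. A full step that lowers the target by the fraction $\theta$ can leave relative errors of order $n\theta^2$ in the products. The lemma alone therefore justifies only $\theta=O(1/n)$.

We shall let the target exceed some products. This is possible because the errors of two consecutive full steps nearly coincide. Their difference is of order $(\theta\sqrt n)^3$, which stays below $\theta$ for $\theta$ up to order $n^{-3/4}$.

Fix $\eta\in[0,1]$ and set

$$\theta=\frac1{8\Phi(n,\eta)},\qquad \beta=\theta\sqrt n=\tfrac18\max\{n^{-1/4},\eta^{1/3}\}.$$

Then

$$\theta\le\beta\le\tfrac18,\qquad \beta^2\ge\frac1{64\sqrt n},\qquad \beta^2\ge\frac\theta8 . \tag{3.1}$$

The first procedure equalizes the products while decreasing all of them.

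**Procedure 1** *Given $R_k>1+1/(64n)$, set*

$$\alpha_k=\frac1{64n(R_k-1)},\qquad \sigma_k\mu_k=\frac12\Big(1+\frac1{R_k}\Big)f_k^{\min}.$$

The second takes full steps. It tries a fast step and falls back on a safe one, a device used by Wright [15]. Fast convergence with full steps toward small targets goes back to McShane [7].

**Procedure 2** *Given $\nu_k>0$.*

**Step 1** *Let $\hat\nu=\max\{\nu_k^2/\mu_0,\ 16\|\Delta x_k^N\Delta y_k^N\|/\theta\}$. Let $(\hat x,\hat y)$ be the result of a step of length one with target $\hat\nu$.*

**Step 2** *If*

$$\hat\nu\le\nu_k/2,\qquad(\hat x,\hat y)>0,\qquad\|\hat x\hat y/\hat\nu-e\|\le\theta/8, \tag{3.2}$$

*set $\nu_{k+1}=\hat\nu$ (a fast step). Otherwise set $\nu_{k+1}=(1-\theta)\nu_k$ (a short step).*

**Step 3** *Set $\alpha_k=1$ and $\sigma_k=\nu_{k+1}/\mu_k$.*

**Algorithm 2** *Run Algorithm 1 with Procedure 1 until the first index $k_0$ at which $R_{k_0}\le1+1/(64n)$. Set $\nu_{k_0}=f_{k_0}^{\min}$, and use Procedure 2 for all $k\ge k_0$.*

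As in [4], an iteration needs one factorization, two solves and $O(n)$ further operations.

## 4 Polynomiality

**Lemma 4.1** *For $k<k_0$, both parameters lie in $(0,1)$, the new iterate is positive, and*

$$R_{k+1}\le R_k-\frac1{200n},\qquad f_{k+1}\le\Big(1-\frac1{200nR_0}\Big)f_k .$$

*In particular, $k_0\le200n(R_0-1)$.*

**Proof:** The claim about the parameters is immediate. Normalize $f^{\min}=1$, and put $\epsilon=R-1$ and $t=\epsilon/(2R)\le\frac12$. The right-hand side in (2.1) is $r=(1-t)e-f$. The function $(z-1+t)^2/z$ increases for $z\ge1$, so

$$|r|_f^2\le n(\epsilon+t)^2/R\le\tfrac94n\epsilon^2/R .$$

Since $\alpha n\epsilon=1/64$,

$$E:=\tfrac12\alpha^2|r|_f^2\le\frac{\alpha\epsilon}{50R}.$$

In particular $2E<1$, and Lemma 2.1(i) gives positivity. By (2.2) and Lemma 2.1(ii),

$$f_+^{\min}\ge b:=1-\alpha t-E\in(0,1),\qquad f_+^{\max}-f_+^{\min}\le(1-\alpha)\epsilon+2E .$$

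Consequently

$$b(R-R_+)\ge\alpha\epsilon(1-t)-(2+\epsilon)E\ge\Big(\frac12-\frac1{25}\Big)\alpha\epsilon\ge\frac1{200n}.$$

Finally, $1\ge\alpha(1-\sigma\mu/f^i)\ge\alpha t=1/(128nR)$. Lemma 2.2 and $R\le R_0$ give the decrease of the products. □

For $k\ge k_0$ define $d_k$ by $f_k=\nu_k(e+d_k)$. By (2.2),

$$\nu_{k+1}d_{k+1}=\Delta x_k\Delta y_k. \tag{4.1}$$

**Lemma 4.2** *For $k\ge k_0$, the iterates are positive, $\sigma_k\in(0,1)$ and $\|d_k\|\le\beta^2$. At a short step, $r=\nu_{k+1}e-f_k$ satisfies $|r|_{f_k}^2\le\frac97\beta^2\nu_k$.*

**Proof:** We have $0\le d_{k_0}\le e/(64n)$, so $\|d_{k_0}\|\le\beta^2$ by (3.1). After a fast step, positivity and the bound on $d$ follow from (3.2) and (3.1).

At a short step $r=-\nu(\theta e+d)$, so

$$|r|_f^2\le\nu\frac{(\beta+\beta^2)^2}{1-\beta^2}=\nu\beta^2\frac{1+\beta}{1-\beta}\le\frac97\beta^2\nu<f^{\min}.$$

Lemma 2.1 and (4.1) give positivity and $\|d_+\|\le\frac12\cdot\frac97\cdot\frac87\beta^2\le\beta^2$.

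Lastly, $\mu_k\ge\nu_k$. This is clear at $k_0$, and it follows from (4.1) and (1.2) afterwards. Hence $\sigma_k\in(0,1)$. □

The next lemma is the cancellation announced in Section 3.

**Lemma 4.3** *If steps $k-1$ and $k$ are both short, then*

$$\|\Delta x_k\Delta y_k-\Delta x_{k-1}\Delta y_{k-1}\|_\infty\le8\beta^3\nu_k .$$

**Proof:** We regard both directions as solutions of the Newton system at the same point $(x_k,y_k)$. The current direction has right-hand side $r=-\nu_k(\theta e+d_k)$. By (2.1) and (4.1), the previous one has right-hand side

$$
\begin{aligned}
r'&=y_k\Delta x_{k-1}+x_k\Delta y_{k-1}\\
&=\nu_ke-f_{k-1}+2\Delta x_{k-1}\Delta y_{k-1}\\
&=-\nu_{k-1}(\theta e+d_{k-1})+2\nu_kd_k .
\end{aligned}
$$

Thus

$$r'-r=-\nu_{k-1}(\theta^2e+d_{k-1})+3\nu_kd_k .$$

We have $\nu_{k-1}\le\frac87\nu_k$, $\theta^2\sqrt n\le\beta^2$ and $f_k\ge\frac{63}{64}\nu_ke$. With Lemma 4.2, these give

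$$|r'-r|_{f_k}\le\frac{37}7\sqrt{\frac{64}{63}}\,\beta^2\sqrt{\nu_k}\le\frac{16}3\beta^2\sqrt{\nu_k},\qquad |r|_{f_k}\le\frac87\beta\sqrt{\nu_k}.$$

Lemma 2.1(iii) bounds the difference by $(\frac{128}{21}+\frac{128}9\beta)\beta^3\nu_k\le8\beta^3\nu_k$. □

**Theorem 4.1** *For $k\ge k_0$, Algorithm 2 satisfies $R_k\le65/63$ and*

$$f_{k+1}\le(1-\theta/3+\eta)f_k .$$

*In particular, if $\eta=0$, then $f_{k+1}\le(1-n^{-3/4}/24)f_k$.*

**Proof:** Lemma 4.2 gives $\frac{63}{64}\nu_k\le f_k^i\le\frac{65}{64}\nu_k$, and hence the bound on $R_k$. We claim that

$$f_{k+1}\le(1-\theta/2+9\beta^3)f_k. \tag{4.2}$$

If step $k$ is fast, then $f_{k+1}\le\frac{65}{126}f_k$, which implies (4.2).

Suppose that step $k$ is short, and that $k=k_0$ or step $k-1$ was fast. Then $d_k\ge-(\theta/8)e$, so $1-\nu_{k+1}/f_k^i\ge7\theta/8$. Lemma 2.2 gives (4.2).

If both steps are short, then (4.1) and Lemma 4.3 give

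$$f_{k+1}-f_k\le(-\theta+8\beta^3)\nu_ke,$$

and (4.2) follows again.

It remains to observe that $9\beta^3=\frac9{512}\max\{n^{-3/4},\eta\}\le\frac9{64}\theta+\eta$. □

**Corollary 4.1** *Algorithm 2 satisfies (1.3), $\alpha_k\le1$ and $R_k\le\max\{R_0,65/63\}$. It reaches $\mu_k\le2^{-L}\mu_0$ in at most*

$$200n(R_0-1)+\lceil8\Phi(n,\eta)(L+1)\rceil$$

*iterations.*

**Proof:** Only the count remains to be shown. We have $\nu_{k_0}\le\mu_0$, and for $k\ge k_0$ we have $\nu_{k+1}\le(1-\theta)\nu_k$ and $\mu_k\le2\nu_k$. Now use Lemma 4.1. □

## 5 Quadratic Convergence

In this section we assume that (1.1) has a solution with $x+y>0$. Some such assumption is needed when $\alpha_k\le1$. For the scalar problem $y=x$, each step leaves at least a quarter of the gap; see Monteiro and Wright [12] for general results.

We use the description by large and small variables of Bonnans and Gonzaga [2]. Constants in $O(\cdot)$ may depend on the problem, the starting point and $\theta$, but not on $k$.

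Algorithm 2 is invariant under interchanging $x^i$ with $y^i$, and under rescaling $(x^i,y^i)$ to $(x^i/t,ty^i)$ with $t>0$. After interchanges, some solution has $x>0$ and $y=0$.

Let $T$ be the null space of $M$, and let $P$ be the orthogonal projector onto $T^\perp$. Then

$$Mu+Nv=0\ \Longrightarrow\ v\in T^\perp\ \text{ and }\ \|Pu\|=O(\|v\|). \tag{5.1}$$

The first assertion follows by applying (1.2) to $(u+w,v)$ for all $w\in T$. The second holds because $M$ is injective on $T^\perp$.

In particular $y_0\in T^\perp$. Thus $y_0^Tx$ is constant on the nonempty set $\{x>0:Mx=h\}$, and this set is bounded. The maximizer $x_*$ of $\sum\ln x^i$ on it satisfies $e/x_*\in T^\perp$. After rescaling, we may assume that $(e,0)$ is a solution and that $e\in T^\perp$.

For $k\ge k_0$ write

$$x_k=e+a_k,\qquad y_k=\nu_k(e+b_k).$$

By (1.2), $e^Ty_k\le x_k^Ty_k=O(\nu_k)$. Together with (5.1), this gives

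$$b_k\in T^\perp,\qquad\|b_k\|=O(1),\qquad\|Pa_k\|=O(\nu_k),\qquad a_k^Tb_k=O(\nu_k). \tag{5.2}$$

**Lemma 5.1** *For large $k$, both $\|a_k\|$ and $\|b_k\|$ are at most $1/50$.*

**Proof:** We have $(1+a^i)(1+b^i)=1+d^i$ with both factors positive. Hence $a^i+b^i\ge2\sqrt{1+d^i}-2$, and

$$a^ib^i=d^i-a^i-b^i\le\big(\sqrt{1+d^i}-1\big)^2\le(d^i)^2 .$$

By (5.2), $\|ab\|_1\le2\|d\|^2+O(\nu)$. Since $a+b=d-ab$,

$$\|a\|^2+\|b\|^2\le\big(\|d\|+2\|d\|^2\big)^2+O(\nu).$$

The result follows from $\|d\|\le1/64$ and $\nu_k\to0$. □

Let $(\Delta x(s),\Delta y(s))$ be the direction at iterate $k$ with target $s\nu_k$. The case $s=0$ of the next lemma contains the estimate $\|\Delta x^N\|=O(\nu)$, which is due to Ye and Anstreicher [16].

**Lemma 5.2** *For large $k$, uniformly in $s\in[0,1]$, we have $\|\Delta y(s)\|=O(\nu)$ and*

$$\|\Delta x(s)+sa\|+\Big\|\frac{y+\Delta y(s)}\nu-se\Big\|\le0.03\,s\|a\|+O(\nu).$$

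**Proof:** The first claim follows from Lemma 2.1(i) and $\|y\|=O(\nu)$.

Call the two vectors in the display $u$ and $v$, and put $S=\|u\|+\|v\|$. By (5.1) and (5.2), $v\in T^\perp$ and $\|Pu\|=O(\nu)$. Hence $S\le\sqrt2\|u+v\|+O(\nu)$.

Equation (2.1) becomes $(e+b)u+(e+a)v=s\,ab$. Lemma 5.1 then gives $\|u+v\|\le(s\|a\|+S)/50$. Combining the two inequalities proves the lemma. □

**Theorem 5.1** *Suppose that (1.1) has a strictly complementary solution. Then Algorithm 2 takes only finitely many short steps, its iterates converge to a solution, and $f_{k+1}^i=O\big((f_k^i)^2\big)$ for every $i$.*

**Proof:** Lemma 5.2 with $s=0$ gives

$$\|\Delta x^N\|=O(\nu),\qquad\|\Delta y^N\|_\infty\le1.02\,\nu+O(\nu^2).$$

Thus $\hat\nu=O(\nu^2)$. Write $\Delta x(s)=\Delta x^N+s\tilde u$ and $\Delta y(s)=\Delta y^N+s\tilde v$. The case $s=1$ of the lemma gives $\|\tilde u\|\le1.03\|a\|+O(\nu)$ and $\|\tilde v\|=O(\nu)$. Taking $s=\hat\nu/\nu=O(\nu)$, we obtain

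$$
\begin{aligned}
\Big\|\frac{\hat x\hat y}{\hat\nu}-e\Big\|
&\le\frac{\|\Delta x^N\Delta y^N\|}{\hat\nu}+\frac{\|\tilde u\Delta y^N+\tilde v\Delta x^N+s\tilde u\tilde v\|}{\nu}\\
&\le\frac\theta{16}+2\|a\|+O(\nu).
\end{aligned}
$$

Also $\hat x=x+O(\nu)>0$, so $\hat y>0$ whenever the left-hand side is less than one. Therefore (3.2) holds for every large $k$ with $\|a_k\|\le\theta/64$.

With $s_k=\nu_{k+1}/\nu_k$, Lemma 5.2 also gives

$$\|a_{k+1}\|\le(1-0.97s_k)\|a_k\|+O(\nu_k).$$

Since $\sum\nu_k<\infty$, the sequence $\|a_k\|$ converges. At a short step $s_k\ge7/8$, so infinitely many short steps would force its limit to be zero. But then (3.2) would hold for all large $k$, a contradiction.

All late steps are therefore fast, and $\nu_{k+1}=O(\nu_k^2)$. Lemma 4.2 transfers this estimate to each product. Finally, $y_k\to0$, and $\|x_{k+1}-x_k\|=O(\nu_k)$ is summable. □

## 6 Lower Bounds

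We construct a linear program in which two variables $s$ and $\bar s=5-s$ oscillate about $\sqrt n$ times each time the gap is halved. The second-order error of a step affects their products unequally, and the product affected more changes twice in each oscillation. The two parameters of Algorithm 1 cannot compensate for this.

Fix $\bar\alpha\ge1$ and $G\ge2$, and put $A=10^5\bar\alpha G$. Let $m$ be a positive multiple of 16. Let $\ell$ and $H$ be integers with $1\le\ell\le m$ and $H\ge Am^2$, and put $J=m\ell$. For $j=0,\ldots,J$ define the data

$$a_j=2^{-j/m},\qquad(\phi_0,\ldots,\phi_7)=(1,1,2,2,3,3,4,4),\qquad\phi_{j+8}=\phi_j .$$

The linear program has $n=J+3+H\le2H$ nonnegative variables:

$$
\begin{aligned}
\text{minimize}\quad&\tfrac H2\textstyle\sum_ja_j^2\lambda^j\\
\text{subject to}\quad&\textstyle\sum_j\lambda^j=1,\qquad s=\sum_j\phi_j\lambda^j,\qquad\bar s=\sum_j(5-\phi_j)\lambda^j,\\
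&\textstyle t^l=\sum_ja_j\lambda^j\qquad(l=1,\ldots,H).
\end{aligned}\tag{6.1}
$$

In the form (1.1), $x$ consists of these variables and $y$ of their dual slacks. Denote the slacks of $\lambda^j$, $s$ and $\bar s$ by $\zeta^j$, $\xi$ and $\bar\xi$. Let $t$ be the common value of the $t^l$, and let $\tau$ be the mean of their slacks. The dual equations say that, for some real $\pi$,

$$\zeta^j=\tfrac H2(a_j-\tau)^2-\phi_j(\xi-\bar\xi)+\pi\qquad(j=0,\ldots,J).$$

Both problems are strictly feasible, so the central point with $f_0=e$ exists. All runs in this section start there and have $\alpha_k\le\bar\alpha$. In linear programming $\Delta x^T\Delta y=0$, so (2.2) gives $\mu_k\le1$.

At any strictly feasible pair we have $s,\bar s\in[1,4]$, and hence $\xi,\bar\xi\le f^{\max}$. Since $\zeta^i>0$,

$$\zeta^j\ge\tfrac H2\big[(a_j-\tau)^2-(a_i-\tau)^2\big]-3f^{\max}\quad\text{for all }i,j. \tag{6.2}$$

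Also, $t\tau$ is the mean of $H$ of the products, so

$$f^{\min}\le t\tau\le2\mu. \tag{6.3}$$

Define the *position* $p\in\{0,\ldots,J-1\}$ of the pair by $a_{p+1}<\tau\le a_p$. The first inequality is dropped for $p=J-1$, and the second for $p=0$. We shall work under the condition

$$f^{\max}\le Ga_p^2. \tag{6.4}$$

**Lemma 6.1** *If $\mu\le1$ and $f^{\max}\le Rf^{\min}$ with $2R\le G$, then $f^{\max}\le2Ra_p^2$. In particular (6.4) holds, and the initial position satisfies $p_0\le m/2$.*

**Proof:** If $\tau>1$, then $p=0$ and $f^{\max}\le R\mu\le R$. Otherwise $\tau\le a_p$, so $f^{\max}\le Rta_p$ by (6.3). It then suffices to show $t\le2a_p$.

Suppose $t>2a_p$. Take $i=p$ in (6.2) and average with the weights $\lambda^j$. By convexity,

$$(J+4)f^{\max}\ge\tfrac H2\big[(t-\tau)^2-(a_p-\tau)^2\big]\ge\tfrac H2(t-a_p)^2>\tfrac H4ta_p .$$

Hence $H<4R(J+4)\le4Gm^2$, which is false.

At the starting point we may take $R=1$. This gives $a_{p_0}^2\ge1/2$, that is, $p_0\le m/2$. □

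**Lemma 6.2** *If an iterate with position $p$ satisfies (6.4), then both $\lambda$ and $\lambda_+$ have total weight at most $0.01$ outside $\{p,p+1\}$.*

**Proof:** For $j\notin\{p,p+1\}$, let $i$ be the nearer of these two indices and put $D_j=\min\{|j-i|,m\}$. Then $a_i$ lies between $a_j$ and $\tau$, so the bracket in (6.2) is at least $(a_j-a_i)^2$.

The inequality $1-2^{-z}\ge z/2$ on $[0,1]$ shows that $|a_j-a_i|\ge a_pD_j/(4m)$. Therefore

$$\zeta^j\ge\tfrac A{32}a_p^2D_j^2-3Ga_p^2\ge\tfrac A{64}a_p^2D_j^2 .$$

By (2.3), $\lambda_+^j\zeta^j\le2\bar\alpha f^{\max}$, and the same bound holds for $\lambda^j\zeta^j$. Since $\sum_jD_j^{-2}\le4+J/m^2\le5$, the weight in question is at most $640\bar\alpha G/A<0.01$. □

Let $g=s\xi$ and $\bar g=\bar s\bar\xi$ be the products of the two oscillating variables. The *variation* over a set of steps is the sum, over those steps, of

$$|\ln(g_{k+1}/g_k)|+|\ln(\bar g_{k+1}/\bar g_k)| .$$

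**Lemma 6.3** *Suppose that the iterates $0,\ldots,K$ satisfy (6.4) and that $\mu_K\le4^{-\ell-1}$. Then there is $K'<K$ with $\mu_{K'}>4^{-\ell-1}$ such that the variation $V$ over the first $K'$ steps satisfies*

$$K^2V\ge\frac{(m\ell)^3}{10^6\bar\alpha}. \tag{6.5}$$

**Proof:** *The run visits every position from $m/2$ to $J-1$.* By Lemma 6.2, $\lambda_{k+1}$ has weight at least $0.99$ on each of the sets $\{p_k,p_k+1\}$ and $\{p_{k+1},p_{k+1}+1\}$. Thus $|p_{k+1}-p_k|\le1$.

If $p_k\le J-2$, then $t_k\ge a_J$ and $\tau_k>a_J$, so $\mu_k>4^{-\ell-1}$ by (6.3). Hence $p_K=J-1$. Since $p_0\le m/2$, the first index $k(p)$ at which the position equals $p$ exists for $m/2\le p\le J-1$, and it increases with $p$. Put $K'=k(J-2)$.

For $p=m/2,\ m/2+8,\ldots,J-8$, call the iterates from $k(p)$ to $k(p+6)$ a *window*. Let $K_p$ be its number of steps and $V_p$ its variation. There are $W\ge m\ell/16$ windows, and they are disjoint.

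*Each window contains a sizable step at each end of the oscillation.* By Lemma 6.2, at an iterate with position $q$ the value of $s$ is within $0.03$ of the interval with endpoints $\phi_q$ and $\phi_{q+1}$.

Consider the iterates from the last visit to position $p$ before $k(p+2)$ up to $k(p+2)$. Their positions lie in $\{p,p+1,p+2\}$, so $s\le2.03$ throughout. Moreover $s\le1.03$ at the first of them, and $s\ge1.97$ at the last. Some step of the window therefore satisfies

$$s,s_+\le2.03,\qquad\bar s,\bar s_+\ge2.97,\qquad D:=|s_+-s|=|\bar s_+-\bar s|\ge\frac{0.94}{K_p}. \tag{6.6}$$

The same argument for the positions $p+4$, $p+5$ and $p+6$ gives a step that satisfies (6.6) with $s$ and $\bar s$ interchanged.

*Each window forces variation.* We claim that

$$V_p\ge\frac1{100\bar\alpha K_p^2}. \tag{6.7}$$

We may assume $V_p\le0.01$. By the symmetry just established, we may also assume $g\ge\bar g$ at the first iterate of the window. Let $g_*$ be the value of $g$ there. Throughout the window,

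$$g_*\exp(-V_p)\le g\le g_*\exp(V_p),\qquad\bar g\le g_*\exp(V_p).$$

At each of its steps, therefore,

$$
\begin{gathered}
g\ge0.99g_*,\qquad\bar g\le1.02g_*,\qquad\bar g-g\le2.01g_*V_p,\\
|g_+-g|+|\bar g_+-\bar g|\le1.02g_*V_p.
\end{gathered}\tag{6.8}
$$

The component of (2.3) that belongs to $s$ can be rewritten as

$$\alpha(\sigma\mu-g)=g\,\frac{(s_+-s)^2}{ss_+}+\frac s{s_+}(g_+-g).$$

The same identity holds for $\bar s$ and $\bar g$. Subtracting the two eliminates the target. Since $s/s_+$ and $\bar s/\bar s_+$ are at most 4, we obtain

$$D^2\Big(\frac g{ss_+}-\frac{\bar g}{\bar s\bar s_+}\Big)\le\alpha(\bar g-g)+4\big(|g_+-g|+|\bar g_+-\bar g|\big).$$

Apply this to the step in (6.6). By (6.8), the right-hand side is at most $6.1\bar\alpha g_*V_p$. The left-hand side is at least

$$\frac{0.94^2}{K_p^2}\Big(\frac{0.99}{2.03^2}-\frac{1.02}{2.97^2}\Big)g_*\ge\frac{0.1\,g_*}{K_p^2}.$$

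This proves (6.7).

Finally, $\sum K_p\le K$, so convexity gives $\sum K_p^{-2}\ge W^3/K^2$. Summing (6.7) over the windows proves (6.5). □

**Theorem 6.1** *For all $R\ge2$ and $\bar\alpha\ge1$ there is $c>0$ with the following property. Whenever $4\le L\le c\sqrt n$, there is a linear program with $n$ variables and a central starting point such that, for every $\eta\in[0,1]$, any run of Algorithm 1 satisfying*

$$\alpha_k\le\bar\alpha,\qquad R_k\le R,\qquad f_{k+1}\le(1+\eta)f_k$$

*needs at least $c\,\Phi(n,\eta)L$ iterations to reach $\mu_K\le2^{-L}\mu_0$.*

**Proof:** Take $G=2R$, and let $m$ be the largest multiple of 16 with $2Am^2\le n$. Put $\ell=\lfloor L/2\rfloor-1\ge L/6$ and $H=n-J-3$. If $c$ is small enough, the hypothesis on $L$ ensures that $m\ge16$, $m=\Theta(\sqrt n)$, $\ell\le m$ and $H\ge Am^2$. Thus (6.1) is defined.

Lemma 6.1 gives (6.4), and $2^{-L}\le4^{-\ell-1}$. Hence Lemma 6.3 applies.

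Both $g$ and $\bar g$ start at 1 and are at least $4^{-\ell-1}/R$ at iterate $K'$. Their logarithms rise by at most $\eta$ per step. The total variation of a sequence is its net fall plus twice the sum of its rises, so

$$V\le2\ln(4^{\ell+1}R)+4\eta K .$$

By (6.5), either $K^2\ell=\Omega(m^3\ell^3)$ or $\eta K^3=\Omega(m^3\ell^3)$, with constants depending only on $R$ and $\bar\alpha$. In the first case $K=\Omega(n^{3/4}L)$. In the second, $\eta>0$ and $K=\Omega(n^{1/2}\eta^{-1/3}L)$. □

From a central start, Algorithm 2 satisfies the three conditions of Theorem 6.1. Corollary 4.1 is then sharp up to a constant factor, for every $\eta$ and the stated range of $L$. The case $L=4$, $\eta=0$ also shows that the factor $1-\Omega(n^{-3/4})$ in Theorem 4.1 has the best possible order in this class.

The construction gives information even when no bound on $R_k$ is imposed.

**Theorem 6.2** *For every $\bar\alpha\ge1$ there is $c>0$ such that, for all large $n$, some linear program with $n$ variables and a starting point with $f_0=e$ has the following property. Suppose that a run of Algorithm 1 with $\alpha_k\le\bar\alpha$ and $f_{k+1}\le f_k$ reaches $\mu_K\le1/16$. Then some earlier iterate has*

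$$\mu_k>1/16\qquad\text{and}\qquad f_k^{\min}\le\exp(-c\,n^{3/2}/K^2).$$

**Proof:** Take $\ell=1$ and $G=4$, and choose $m$ and $H$ as in the previous proof. Then $f_k^{\max}\le1\le4a_{p_k}^2$, so Lemma 6.3 applies. Since $g$ and $\bar g$ never increase, $V\le2\ln(1/f_{K'}^{\min})$. The claim follows from (6.5) with $k=K'$. □

Thus a run that never increases a product, and has $K\le n^{3/4-\delta}$, must drive some product below $\exp(-cn^{2\delta})$ while the average is still above $1/16$.

## 7 Concluding Remarks

For monotone problems, the component-wise convergence studied in [4] can be made to hold from the first iteration. The same algorithm is polynomial, and it is Q-quadratic under strict complementarity. From a central start, and with bounded step-lengths and bounded ratios between products, the worst-case cost per halving of the gap is of order $n^{3/4}$, over as many as $c\sqrt n$ halvings. Allowing the products to grow by the factor $1+\eta$ changes this order to $\min\{n^{3/4},n^{1/2}\eta^{-1/3}\}$.

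The lower bounds concern the two-parameter family of Algorithm 1. They do not cover higher-order directions or unbounded step-lengths. They also do not exclude faster runs in which some product collapses as in Theorem 6.2. We do not claim that the term $n(R_0-1)$ for a non-central start is optimal.
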